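# The locality of nearly proper 2-coloring in random non-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryn and Kozik showed that a sequential algorithm 2-colors certain random non-uniform hypergraphs of arbitrarily large normalized density, because it meets well-separated edge sizes at different times. We prove that every local algorithm must separate the sizes in time, even if it only has to remove most of the monochromatic edges of a random coloring, counted with their sizes. For this task, with edge sizes at most $K$, the largest normalized density that $T$ rounds can handle is $\Theta(\min\{T,\ln K\}\ln K)$. For every density profile with large minimum edge size, we bound the performance of the best $T$-round algorithm from both sides by an explicit scheduling problem. On the instances of Ryn and Kozik with $s$ large edge sizes, removing all but a vanishing fraction takes exactly $s$ rounds, although one round suffices for each size alone. If all powers of two between $\ln K$ and $K$ carry the same constant density, it takes $(1+o(1))\ln K/\ln\ln K$ rounds. Our algorithms produce nearly proper colorings, not proper ones.

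## 1 Introduction

A red–blue coloring of the vertices of a hypergraph is *proper* if it leaves no edge monochromatic. A hypergraph with such a coloring has *Property B*. We consider random hypergraphs on $n$ vertices in which edges appear independently and the expected number of $k$-edges is $\lambda_k\frac{2^k}{k}n$. Following Ryn and Kozik [1], we call the finitely supported sequence $\lambda=(\lambda_k)$ the *density profile* and $\Lambda=\sum_k\lambda_k$ the *normalized density*.

With a single edge size, the algorithm of Achlioptas, Kim, Krivelevich and Tetali [2], known as AKKT, works only for bounded $\Lambda$. With several sizes, it can work for arbitrarily large $\Lambda$ [1]. The reason is that sizes which are far apart trouble it at different stages of its execution. Ryn and Kozik ask whether this sensitivity to the whole profile is peculiar to AKKT.

We study the question for local algorithms, in which every vertex chooses its color after $T$ rounds of communication with its neighbors. We show that the division into stages is forced on all of them. Each round can serve only a short range of edge sizes, and the ranges are served in increasing order. A large normalized density obtained by separating sizes must therefore be paid for in rounds.

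### 1.1 Local algorithms and the uniform benchmark

In the uniform case, the benchmark is $\lambda_k$ of order $\ln k$. At this order the set of proper colorings shatters [3], and Coja-Oghlan's algorithm [4] reaches the corresponding density for random $k$-SAT. Gamarnik and Sudan [5] ruled out balanced sequential local algorithms for NAE-$k$-SAT beyond order $\ln^2k$. Bresler and Huang [6] ruled out local algorithms and low-degree polynomials for $k$-SAT beyond order $\ln k$. These bounds hold for every constant radius, so they do not say how many rounds a solvable instance needs.

For several sizes, the benchmark is the following.

**Theorem 1 (AKKT on non-uniform instances [1]).** *Suppose that all permitted sizes are at least $5$ and*
$$\max_{x\in[0,1]}\ \frac{16}{3}(1-x)^3\sum_k\lambda_k(k-1)(k-2)(k-3)x^{k-4}<1 .$$
*Then AKKT finds a proper coloring asymptotically almost surely (a.a.s.).*

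The examples of unbounded density in [1] give the same small constant $\lambda_{k_i}$ to large sizes satisfying $k_{i+1}=k_i^4$.

Lower bounds on the number of rounds come from distributed computing. The closest in spirit is that of Kuhn, Moscibroda and Wattenhofer [7] for covering problems, which uses specially designed graphs with degrees on many scales. Round elimination gives lower bounds for the Lovász local lemma [8] and for maximal matching [9]. We know of no earlier bound that relates the number of rounds to the density profile of a random constraint satisfaction problem.

### 1.2 Residual density

We measure a coloring by its *residual density*
$$\rho=\frac1{2n}\sum_{e\text{ monochromatic}}|e| .$$
This is half the average number of monochromatic edges at a vertex. It is $0$ for a proper coloring, and its expectation for a uniformly random coloring is exactly $\Lambda$. Let $\rho_T(\lambda)$ be the least expected residual density achievable in $T$ rounds, in the limit $n\to\infty$. As in [1], the profile is fixed before $n$ grows, and so is $T$.

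### 1.3 Main results

Theorem 2 shows that for every profile with sizes at most $K$,
$$\rho_T(\lambda)\ge(1-\varepsilon)\Lambda-C_\varepsilon\min\{T,\ln K\}\ln K .$$
For large $K$, Theorem 8 constructs profiles with $\Lambda\ge c_\varepsilon\min\{T,\ln K\}\ln K$ and $\rho_T\le\varepsilon\Lambda$. Together they determine, up to a constant factor, the largest normalized density that $T$ rounds can reduce by any fixed proportion.

Theorems 3 and 7 treat every profile with large minimum size. They compare $\rho_T$ with the density left over when the edges are packed, in order of size, into $T$ stages. A stage with sizes up to $Z$ may hold edges with $\sum\lambda_k/k\le\kappa(Z)/Z$. The lower bound has $\kappa(Z)=O(\ln Z\ln\ln Z)$, and the algorithm achieves $\kappa(Z)=\Omega(\ln Z/\ln\ln Z)$.

This gap disappears in two natural cases.

- Take $s$ large sizes with constant densities and $k_{i+1}\ge k_i(\ln k_i)^{1+\delta}$, as in the examples of [1]. Then $\rho_T$ is asymptotically the total density of the $s-T$ lightest sizes. The exponent $1$ is best possible (Corollary 10).
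- Give all powers of two between $\ln K$ and $K$ the same constant density. Then $\theta\ln K/\ln\ln K$ rounds can remove a fraction $\min\{\theta,1\}+o(1)$ of the density, and no more (Corollary 11).

The lower bounds follow the uncertainty $x_t$ that a vertex has about its final color after $t$ rounds. If $kx_t$ is large, a $k$-edge has too many undecided vertices for the algorithm to know whether it is in danger. If $kx_t$ is far below $1/\ln k$, too little entropy remains to repair a constant density of $k$-edges.

The second statement uses a conditional form of the edge–vertex entropy inequality [10, 11, 12]. The first is our main new step. It uses nested, conditionally independent copies of the output, an idea from overlap gap arguments [13, 14]. We exploit the fact that two such copies can be exchanged at each vertex separately.

## 2 Local algorithms on random non-uniform hypergraphs

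### 2.1 The model

A size $k$ is *permitted* if $\lambda_k>0$, and all permitted sizes are at least $3$. Each $k$-set is an edge independently with probability $\lambda_k\frac{2^k}{k}n/\binom nk$. Put $d_k=\lambda_k2^k$, the expected number of $k$-edges at a vertex.

**Definition ($T$-round algorithm).** Every vertex receives an independent uniform label from $[0,1]$. The *radius-$T$ neighborhood* of $v$ consists of $v$ and all edges containing a vertex at distance less than $T$ from $v$, together with the labels of their vertices. A *$T$-round algorithm* colors $v$ by a measurable function of the isomorphism class of this rooted neighborhood.

The function may depend on $n$ and on the profile, and its computation time is not restricted.

### 2.2 Transfer to the Poisson hypertree

Let $\tau$ be the random labeled hypertree in which every vertex has $\operatorname{Poisson}(d_k)$ child edges of size $k$, independently for all vertices and sizes. Each child edge brings $k-1$ new vertices. Write $\tau^t$ for the truncation of $\tau$ at depth $t$.

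A *branch* $b$ is an unordered family of rooted hypertrees. The hypertree $\tau+b$ is obtained by joining the root of $\tau$ to the roots of $b$ by one new edge. The branches at the root of $\tau$ form a Poisson process with finite intensity
$$\nu=\sum_kd_k\operatorname{Law}(k-1\text{ independent copies of }\tau).$$

Take independent copies $\tau_1,\dots,\tau_k$ of $\tau$ and join their roots by an edge. The $j$-th root then sees
$$\hat\tau_j=\tau_j+\{\tau_l:l\ne j\}.$$
In the random hypergraph, condition on a fixed $k$-set being an edge. By the usual breadth-first exploration, its neighborhood of any fixed radius converges in total variation to this structure. The error does not depend on the algorithm. Hence
$$\rho_T(\lambda)=\inf_f\rho(f),\qquad \rho(f)=\frac12\sum_kd_k\,\mathbb P\big[f(\hat\tau_1)=\dots=f(\hat\tau_k)\big],$$
where $f$ ranges over $T$-round algorithms. The same convergence for two disjoint edges shows that the residual density has variance $o(1)$. Our bounds therefore also hold a.a.s., up to $o(1)$. From now on we work on the hypertree.

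### 2.3 Schedules

For a power of two $Z\ge4$, the *block* $Z$ is the set of sizes in $(Z/2,Z]$.

**Definition (Schedule).** A profile $\lambda'$ *fits in $T$ stages of capacity $\kappa$* if there are $s\le T$ and powers of two $4\le Z_1<\dots<Z_s$ such that, with $Z_0=0$, we have $\lambda'_k=0$ for $k>Z_s$ and
$$\sum_{Z_{t-1}<k\le Z_t}\frac{\lambda'_k}{k}\le\frac{\kappa(Z_t)}{Z_t}\qquad(1\le t\le s).$$
Let $U_T(\lambda,\kappa)$ be the infimum of $\sum_k(\lambda_k-\lambda'_k)$ over all profiles $\lambda'\le\lambda$ that fit.

## 3 Every local algorithm follows a schedule

**Theorem 2 (Density removed in $T$ rounds).** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds. If the permitted sizes are at most $K$ and meet $m$ blocks, then for every $T$,*
$$\rho_T(\lambda)\ge(1-\varepsilon)\Lambda-C\min\{T,m\}\ln K .$$
*Note that $m\le\log_2K$.*

**Theorem 3 (Schedules are necessary).** *For every $\varepsilon\in(0,1)$ there are $C$ and $k_0$ such that the following holds, with $\kappa^+(Z)=C\ln Z\ln\ln Z$. If all permitted sizes are at least $k_0$, then for every $T$,*
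$$\rho_T(\lambda)\ge(1-\varepsilon)\,U_T(\lambda,\kappa^+)-\varepsilon .$$

### 3.1 Discarding late rounds

A *rule* $g$ measurably assigns to each rooted labeled hypertree a probability distribution on a fixed finite alphabet, and depends only on a truncation of bounded depth. An algorithm is a rule whose values are point masses on colors.

Let $g_t(\tau)$ be the average of $g$ over the hypertrees obtained by keeping $\tau^t$ and growing the rest afresh. Then $g_t$ is a rule, and $(g_t)_s=g_s$ for $s\le t$. Let $\operatorname{Ent}(g)$ be the expected Shannon entropy of $g(\tau)$. The joint law of the outputs on a $k$-edge is
$$P_k(g)=\mathbb E\bigotimes_{j=1}^kg(\hat\tau_j).$$

We write $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms. It is jointly convex and additive on products. For every event $E$ it satisfies the Hellinger bound
$$\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le\sum_{y\in E}\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le D(P\|Q).\tag{1}$$

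For a rule $g$, a size $k$ and a time $t\ge0$, put
$$\mathcal G_t=\sigma(\tau_1^t,\dots,\tau_k^t),\qquad p_j=g_t(\hat\tau_j),\qquad q_j=\mathbb E[g(\hat\tau_j)\mid\mathcal G_t].$$
Both $p_j$ and $q_j$ are $\mathcal G_t$-measurable. The difference is that $q_j$ looks one level deeper through the distinguished edge.

The truncation $\hat\tau_j^{t+1}$ consists of $\tau_j^{t+1}$ and the trees $\tau_l^t$ for $l\ne j$. So, given $\mathcal G_t$, the variables $g_{t+1}(\hat\tau_j)$ are independent with means $q_j$. That is,
$$\mathbb E\Big[\bigotimes_jg_{t+1}(\hat\tau_j)\,\Big|\,\mathcal G_t\Big]=\bigotimes_jq_j.\tag{2}$$

**Lemma 4 (Information gained in one round).** *For every rule $g$ and every $t\ge0$,*
$$\sum_k\frac{d_k}{k}\,\mathbb E\,D\Big(\bigotimes_jq_j\,\Big\|\,\bigotimes_jp_j\Big)\le\operatorname{Ent}(g_t)-\operatorname{Ent}(g_{t+1}).$$

The edges at a vertex deliver independent information, so they share one entropy budget. The proof is in Appendix A.

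**Proposition 5 (Late rounds).** *For every rule $g$ and every $t\ge0$,*
$$\sum_k\frac{d_k}{k}\,D\big(P_k(g)\,\|\,P_k(g_t)\big)\le\operatorname{Ent}(g_t).$$

*Proof.* Define
$$M_s=\mathbb E\Big[\bigotimes_jg(\hat\tau_j)\,\Big|\,\mathcal G_s\Big],\qquad F_{k,s}=\mathbb E\,D\Big(M_s\,\Big\|\,\bigotimes_jg_s(\hat\tau_j)\Big).$$
Take $p_j,q_j$ at time $s$. The marginals of $M_s$ are the $q_j$, so
$$D\big(M_s\|\textstyle\bigotimes p_j\big)=D\big(M_s\|\bigotimes q_j\big)+D\big(\bigotimes q_j\|\bigotimes p_j\big).$$
We have $M_s=\mathbb E[M_{s+1}\mid\mathcal G_s]$. By (2) and convexity, the first term on the right has expectation at most $F_{k,s+1}$.

Since $g$ has bounded depth, $F_{k,s}=0$ for large $s$. Summing Lemma 4 over $s\ge t$ gives $\sum_k\frac{d_k}{k}F_{k,t}\le\operatorname{Ent}(g_t)$. Finally, $D(P_k(g)\|P_k(g_t))\le F_{k,t}$ by convexity. ∎

### 3.2 Discarding early rounds

Fix a $T$-round algorithm $f$ and put
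$$x_t=\mathbb E\big[f_t(\tau)(\mathrm{red})\cdot f_t(\tau)(\mathrm{blue})\big],\qquad h_t=\operatorname{Ent}(f_t).$$
Since $f_t(\tau)$ is a martingale, both sequences are nonincreasing. Also $x_T=h_T=0$.

The binary entropy of $p$ is at most $y\ln(e/y)$, where $y=\min\{p,1-p\}\le2p(1-p)$. This function of $y$ is concave and increasing on $[0,1]$, so $h_t\le2x_t\ln(e/(2x_t))$. Together with $h_t\le\ln2$, this gives, for all $a,Z\ge2$,
$$x_t\le\frac aZ\quad\Longrightarrow\quad h_t\le\frac{2a\ln Z}{Z}.\tag{3}$$

For a rule $g$ that outputs colors, let
$$w_k(g)=\frac{d_k}{k}P_k(g)(\text{monochromatic}),\qquad \bar w_k=\frac{d_k}{k}2^{1-k}=\frac{2\lambda_k}{k}.$$
Thus $\rho(f)=\frac12\sum_kk\,w_k(f)$. Under $f_0$ the colors on an edge are independent and identically distributed, so $w_k(f_0)\ge\bar w_k$.

The next proposition says that $f_t$ is hardly better than random on edges much larger than $1/x_{t-1}$. Its hypothesis concerns the uncertainty *before* round $t$, which will let us count rounds exactly.

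**Proposition 6 (Early rounds).** *There is an absolute constant $C_0$ such that the following holds. Let $1\le t\le T$, let $Z$ be a block, and suppose that $a:=Zx_{t-1}\ge16$. Then*
$$\sum_{Z/2<k\le Z}\Big(\sqrt{(1-2e^{-a/16})\,\bar w_k}-\sqrt{w_k(f_t)}\Big)_+^2\le C_0\,2^{-a/8}\,\frac{\ln Z}{Z}.$$

*Proof.* We move backwards in time, duplicating the output whenever the uncertainty doubles.

**The times.** Let $r_1=t-1$. Given $r_i$, let $r_{i+1}$ be the largest $r\ge0$ with $x_r\ge2x_{r_i}$. When no such $r$ exists, put $L=i$ and $r_{L+1}=-1$. The $r_i$ strictly decrease.

Write $a_i=Zx_{r_i}$ and $s_i=r_{i+1}+1$. Then $s_0=t$ and $s_L=0$. For $1\le i\le L$,
$$s_i\le r_i,\qquad a_i\ge2^{i-1}a\ge2^i,\qquad x_{s_i}<2a_i/Z.$$
By (3),
$$2^ih_{r_i}\le2^ih_{s_i}\le\Delta_i:=4a_i^2\,\frac{\ln Z}{Z}.\tag{4}$$

**The copies.** Define rules
$$g^0=f_t,\qquad g^i=g^{i-1}_{r_i}\otimes g^{i-1}_{r_i}\quad(1\le i\le L).$$
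An output of $g^i$ is a word of $2^i$ colors. Every one-letter marginal of $g^{i-1}_{r_i}$ is $f_{r_i}$, and every one-letter marginal of $g^i_{s_i}$ is $f_{s_i}$. By subadditivity of entropy and (4),
$$2\operatorname{Ent}(g^{i-1}_{r_i})\le\Delta_i,\qquad\operatorname{Ent}(g^i_{s_i})\le\Delta_i.\tag{5}$$

Call a word *split* if its two halves begin with different colors. Let $E^0$ be the set of monochromatic $k$-tuples. Let $E^i$ be the set of $k$-tuples of words of length $2^i$ such that

- the first halves form a tuple in $E^{i-1}$, and
- at least $a_i/4$ of the words are split.

In every tuple of $E^i$, all words begin with the same color. Define vectors
$$V_i=\Big(\sqrt{\tfrac{d_k}{k}P_k(g^i_{s_i})(E^i)}\Big)_{Z/2<k\le Z}.$$
The coordinates of $V_0$ are $\sqrt{w_k(f_t)}$.

**One step.** Fix $i\ge1$. Take $p_j,q_j$ for the rule $g^{i-1}$ at time $r_i$, and put
$$Q_k=\mathbb E\bigotimes_j(q_j\otimes q_j).$$
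By (2) and $r_i+1=s_{i-1}$, the first halves under $Q_k$ have law $P_k(g^{i-1}_{s_{i-1}})$. Hence
$$Q_k(E^i)\le P_k(g^{i-1}_{s_{i-1}})(E^{i-1}).\tag{6}$$
Also $P_k(g^i)=\mathbb E\bigotimes_j(p_j\otimes p_j)$. Convexity, Lemma 4 and (5) give the first inequality below. Proposition 5 and (5) give the second:
$$\sum_k\frac{d_k}{k}D\big(Q_k\|P_k(g^i)\big)\le\Delta_i,\qquad\sum_k\frac{d_k}{k}D\big(P_k(g^i)\|P_k(g^i_{s_i})\big)\le\Delta_i.\tag{7}$$

All three laws in (7) are invariant under exchanging the two halves of any single word. For any two laws $P,Q$ with this invariance, we claim that
$$\big(\sqrt{P(E^i)}-\sqrt{Q(E^i)}\big)^2\le2^{1-a_i/4}D(P\|Q).\tag{8}$$
Call two tuples equivalent if one is obtained from the other by exchanging the halves of some split words. Both laws are constant on equivalence classes. A class meeting $E^i$ has at least $2^{a_i/4}$ elements. At most two of them lie in $E^i$, because the common first color determines all the exchanges. So the sum of $(\sqrt{P(y)}-\sqrt{Q(y)})^2$ over $E^i$ is at most $2^{1-a_i/4}$ times the sum over all tuples. Now (1) gives (8).

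Combining (6), (7) and (8) with the triangle inequality, we obtain
$$\|(V_i-V_{i-1})_+\|_2\le2\sqrt{2^{1-a_i/4}\Delta_i}=\sqrt{32}\;a_i2^{-a_i/8}\sqrt{\frac{\ln Z}{Z}}.$$
Since $a_{i+1}\ge2a_i$, the sum $\sum_ia_i2^{-a_i/16}$ is bounded by an absolute constant. Therefore
$$\|(V_L-V_0)_+\|_2^2\le C_0\,2^{-a/8}\,\frac{\ln Z}{Z}.\tag{9}$$

**The last step.** Since $s_L=0$, the $k$ words under $P_k(g^L_{s_L})$ are independent, each with law $\mathbb E\,g^L(\tau)$. Their first letters agree with probability at least $2^{1-k}$.

The prefix of length $2^i$ of such a word has law $\mathbb E\,g^i(\tau)$. For either color, the probability that this prefix is split and begins with that color is $x_{r_i}$. Conditioned on the common first letter, the number of split prefixes of length $2^i$ therefore dominates $\operatorname{Bin}(k,x_{r_i})$. This binomial has mean at least $a_i/2$. By the Chernoff bound, it is below $a_i/4$ with probability at most $e^{-a_i/16}$.

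These probabilities sum to at most $2e^{-a/16}$. Hence the $k$-th coordinate of $V_L$ is at least $\sqrt{(1-2e^{-a/16})\bar w_k}$, and (9) completes the proof. ∎

### 3.3 The schedule of an algorithm

Put $\eta=\varepsilon/2$ and consider only blocks containing a permitted size. Choose thresholds $a(Z)\ge16\ln(2/\eta)$ such that $a(Z)/Z$ is decreasing. Define
$$t(Z)=\min\{t:x_t<a(Z)/Z\}\in\{0,\dots,T\}.$$
This is nondecreasing in $Z$. For $k$ in the block $Z$, write $t(k)=t(Z)$ and
$$\alpha_k=\Big|\sqrt{w_k(f)}-\sqrt{w_k(f_{t(k)})}\Big|,\qquad\beta_k=\Big(\sqrt{(1-\eta)\bar w_k}-\sqrt{w_k(f_{t(k)})}\Big)_+ .$$

For each value $t$ that is attained, let $Z^{(t)}$ be the largest block with $t(Z)=t$. By (1), Proposition 5 and (3),
$$\sum_{k:\,t(k)=t}\alpha_k^2\le h_t\le\frac{2a(Z^{(t)})\ln Z^{(t)}}{Z^{(t)}}.\tag{10}$$
Moreover, $\alpha_k=0$ if $t(k)=T$, and $\beta_k=0$ if $t(k)=0$. If $t=t(Z)\ge1$, then $Zx_{t-1}\ge a(Z)\ge16$, and Proposition 6 gives
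$$\sum_{Z/2<k\le Z}k\beta_k^2\le C_0\,2^{-Zx_{t-1}/8}\ln Z.\tag{11}$$

By the definitions of $\alpha_k$ and $\beta_k$ and by Cauchy–Schwarz,
$$(1-\eta)\bar w_k\le\big(\sqrt{w_k(f)}+\alpha_k+\beta_k\big)^2\le\frac{w_k(f)}{1-\eta}+\frac{2(\alpha_k^2+\beta_k^2)}{\eta}.$$
Multiply by $k/(2(1-\eta))$ and use $(1-\eta)^2\ge1-\varepsilon$ to get
$$\lambda_k\le\frac{k\,w_k(f)}{2(1-\varepsilon)}+\frac{4k}{\varepsilon}\big(\alpha_k^2+\beta_k^2\big).\tag{12}$$

*Proof of Theorem 2.* Take the constant threshold $a=16\ln(2/\eta)$. By (10), each attained value $t<T$ contributes at most $2a\ln(2K)$ to $\sum_kk\alpha_k^2$.

For a fixed $t\ge1$, the numbers $Zx_{t-1}$ with $t(Z)=t$ are at least $16$ and at least double from one block to the next. By (11), each attained value $t\ge1$ contributes at most $C_0\ln(2K)$ to $\sum_kk\beta_k^2$.

In each case there are at most $\min\{T,m\}$ such values. Summing (12) over $k$ proves the theorem. ∎

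*Proof of Theorem 3.* Take $a(Z)=32\ln\ln Z$, which is allowed when $k_0$ is large. Put
$$\lambda'_k=\min\{\lambda_k,\ 4k\alpha_k^2/\varepsilon\}.$$
By (10) and the monotonicity of $t(Z)$, this profile fits in $T$ stages of capacity $\kappa^+$ with $C=256/\varepsilon$. The stages end at the points $Z^{(t)}$ with $t<T$.

By (11),
$$\frac4\varepsilon\sum_kk\beta_k^2\le\frac{4C_0}{\varepsilon}\sum_{Z\ge k_0}(\ln Z)^{1-4\ln2}.$$
The sum runs over powers of two, and $4\ln2>2$, so the right side is at most $\varepsilon$ for large $k_0$. Now (12) gives $\sum_k(\lambda_k-\lambda'_k)\le\rho(f)/(1-\varepsilon)+\varepsilon$, as required. ∎

## 4 An algorithm with one round per stage

**Theorem 7 (Schedules are sufficient).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $k_0$ such that the following holds, with $\kappa^-(Z)=c\ln Z/\ln\ln Z$. If all permitted sizes are at least $k_0$, then for every $T$,*
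$$\rho_T(\lambda)\le U_T(\lambda,\kappa^-)+\varepsilon\Lambda+\varepsilon .$$

**Theorem 8 (Theorem 2 is tight).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds. For all sufficiently large $K$ and all $T\ge1$, some profile with sizes in $[\sqrt K,K]$ satisfies*
$$\Lambda\ge c\min\{T,\ln K\}\ln K\qquad\text{and}\qquad\rho_T(\lambda)\le\varepsilon\Lambda .$$

### 4.1 The algorithm and its guarantee

In each round, a vertex changes color if it lies in exceptionally many monochromatic edges of the current stage. Threshold rules of this kind are known for large cuts [15]. Our threshold lies far in the tail, so few vertices change color and each change repairs many edges.

Fix $\eta\in(0,1/4]$ and put
$$A=\frac{2}{\eta^2},\qquad\gamma=\frac1{2+2\log_2A},\qquad c_\eta=\frac{\gamma}{2A}.$$
Let $Z_1<\dots<Z_s$ be powers of two, let $Z_0=0$, and let $2\le R_t\le\ln^3Z_t$. Define the windows
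$$W_t=\big(\max\{Z_{t-1},Z_t/R_t\},\ Z_t\big].$$
Suppose that $\lambda'\le\lambda$ is supported on their union and that
$$\sum_{k\in W_t}\frac{\lambda'_k}{k}\le\frac{c_\eta\ln Z_t}{Z_t\ln R_t}\qquad(1\le t\le s).\tag{13}$$

Put $\mu_t=\gamma\ln Z_t/(AR_t\ln R_t)$. Let $S_t$ be the sum of a $\operatorname{Poisson}(\mu_t)$ variable and an independent uniform variable on $[0,1)$. Choose $\theta_t$ so that $\mathbb P[S_t\ge\theta_t]=\eta/Z_t$.

**Algorithm.** Color the vertices uniformly at random. Declare each $k$-edge *active* with probability $\lambda'_k/\lambda_k$. In round $t=1,\dots,s$, all vertices $v$ simultaneously do the following.

1. Count the active monochromatic edges at $v$ with size in $W_t$, including each such $k$-edge independently with probability $Z_t/(R_tk)$.
2. Add an independent Poisson variable of mean $\mu_t-\frac{2Z_t}{R_t}\sum_{k\in W_t}\lambda'_k/k$, and an independent uniform variable on $[0,1)$. Call the result the *score* of $v$.
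3. Change color if the score is at least $\theta_t$.

The mean in step 2 is nonnegative by (13). All private random choices can be read from the label of $v$. To decide activity, let each vertex supply one more uniform number, and compare the fractional part of their sum over the edge with $\lambda'_k/\lambda_k$. On a hypertree these fractional parts are independent and uniform. So this is an $s$-round algorithm.

**Proposition 9 (Guarantee of the algorithm).** *If $Z_1$ is sufficiently large in terms of $\eta$, the algorithm has residual density at most*
$$\sum_k(\lambda_k-\lambda'_k)+4\eta\sum_k\lambda'_k .$$

*Proof.* We first estimate the effect of adding one to a score, dropping the index $t$. Let
$$N=\lfloor AR\mu\rfloor=\lfloor\gamma\ln Z/\ln R\rfloor,$$
which is large when $Z$ is large. We have $\mu\le\frac12\ln Z$ and $N\ln(AR)\le\gamma(1+\log_2A)\ln Z=\frac12\ln Z$. Hence
$$\mathbb P[S\ge N]\ge e^{-\mu}(\mu/N)^N\ge e^{-\mu}(AR)^{-N}\ge1/Z,$$
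and so $\theta\ge N$.

The density $\varphi$ of $S$ satisfies $\varphi(u-1)=\lfloor u\rfloor\varphi(u)/\mu$ for $u\ge1$. Therefore
$$\mathbb P[S+1\ge\theta]\ge\frac N\mu\cdot\frac\eta Z\ge\frac{AR}{2}\cdot\frac\eta Z=\frac{R}{\eta Z}.\tag{14}$$
By Markov's inequality, this probability is at most $(\mu+1)/(N-1)\le1/2$.

Before round $t$, information has passed only through active edges of earlier windows. In a hypertree, the vertices of any other edge lie in different components of the hypergraph formed by those active edges. Their colors are therefore independent, and uniform by symmetry. For the same reason, an inactive $k$-edge ends monochromatic with probability $2^{1-k}$. Inactive edges thus contribute $\sum_k(\lambda_k-\lambda'_k)$.

Now take an active $k$-edge $e$ with $k\in W_t$, and a round $u\ge t$. Consider the active edges other than $e$ that meet $e$ and have size in $W_u$. The subtrees behind them have not yet exchanged information with $e$. By Poisson thinning, given the earlier colors on $e$, the scores of its vertices are independent copies of $S_u$. The only exception is the possible contribution of $e$ itself when $u=t$.

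Suppose $e$ is not monochromatic before round $t$. From then until the end, its vertices reverse their colors independently, each with the same probability
$$\xi\le\sum_{u\ge t}\eta/Z_u\le2\eta/Z_t.$$
Each nonempty set of reversals makes only two of the $2^k$ patterns monochromatic. So the probability that $e$ starts this way and ends monochromatic is at most $2^{1-k}k\xi\le2\eta\,2^{1-k}$.

Suppose instead that $e$ is monochromatic before round $t$, which has probability $2^{1-k}$. By (14), each of its vertices changes color in round $t$ with probability at least
$$\frac{Z_t}{R_tk}\cdot\frac{R_t}{\eta Z_t}=\frac1{\eta k},$$
and at most $1/2$. Later independent changes only move this probability towards $1/2$. So $e$ ends monochromatic with conditional probability at most $2(1-\frac1{\eta k})^k\le2e^{-1/\eta}\le2\eta$.

An active $k$-edge therefore ends monochromatic with probability at most $4\eta\,2^{1-k}$, which proves the claim. ∎

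### 4.2 Choosing the windows

In both proofs we take $\eta=\varepsilon/4$.

*Proof of Theorem 7.* Let $c=c_\eta/3$, and let $\lambda'\le\lambda$ fit in $T$ stages of capacity $\kappa^-$. Stages with $Z_t<k_0$ are empty and can be dropped.

Take $R_t=\ln^3Z_t$ and remove from stage $t$ all sizes $k\le Z_t/R_t$. They carry normalized density at most $\kappa^-(Z_t)/R_t\le\ln^{-2}Z_t$. Summed over powers of two that are at least $k_0$, this is at most $\varepsilon$ for large $k_0$. The remaining profile satisfies (13), and Proposition 9 applies. ∎

*Proof of Theorem 8.* Let $s=\min\{T,\lfloor\frac12\log_2K\rfloor\}$, and let $Z_1<\dots<Z_s$ be the $s$ largest powers of two not exceeding $K$. All of them are at least $\sqrt K$. Give each of these sizes density $\frac12c_\eta\ln K$. Then (13) holds with $\lambda'=\lambda$ and $R_t=2$, so Proposition 9 gives $\rho_T\le\varepsilon\Lambda$. ∎

## 5 The price of non-uniformity

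In both proofs below, we apply Theorems 3 and 7 with a fixed $\varepsilon$ and let $\varepsilon\to0$ at the end. It therefore suffices to estimate $U_T(\lambda,\kappa^\pm)$. For large $z$, the functions $\kappa^\pm(z)$ increase and $\kappa^\pm(z)/z$ decrease.

### 5.1 Separated sizes

**Corollary 10 (One round per size).** *Fix $\delta\in(0,1)$ and positive numbers $\ell_1,\dots,\ell_s$. Consider the profile with sizes $k_1<\dots<k_s$ and $\lambda_{k_i}=\ell_i$, as $k_1\to\infty$.*

1. *If $k_{i+1}\ge k_i(\ln k_i)^{1+\delta}$ for all $i<s$, then for every $0\le T\le s$, the value $\rho_T$ tends to the sum of the $s-T$ smallest numbers $\ell_i$.*
2. *If $k_s\le k_1(\ln k_1)^{1-\delta}$, then $\rho_1\to0$.*

*Proof.* In the first case, any $T$ of the sizes fit in $T$ stages of capacity $\kappa^-$. Each stage ends at the least power of two that is at least the chosen size.

Conversely, suppose a stage of capacity $\kappa^+$ contains $k_i$ and a larger permitted size. Its endpoint is at least $z=k_i(\ln k_i)^{1+\delta}$, so
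$$\lambda'_{k_i}\le k_i\,\kappa^+(z)/z=o(1).$$
Hence only the largest permitted size in each stage can contribute more than $o(1)$.

In the second case, let $Z$ be the least power of two that is at least $k_s$. Then
$$\sum_i\frac{\ell_i}{k_i}\le\frac{2\Lambda(\ln k_1)^{1-\delta}}{Z}\le\frac{\kappa^-(Z)}{Z}$$
for large $k_1$, so the whole profile fits in one stage. ∎

For the examples of [1], where all $\ell_i$ are equal, this gives $\rho_T=(1-T/s)\Lambda+o(1)$ for $T\le s$.

### 5.2 All scales at once

**Corollary 11 (Densely packed scales).** *Fix $\ell>0$ and $\theta\ge0$. Let $\lambda_k=\ell$ for the powers of two in $[\ln K,K]$, and $\lambda_k=0$ otherwise. If $K\to\infty$ and $T=(\theta+o(1))\ln K/\ln\ln K$, then*
$$\rho_T/\Lambda\to\max\{1-\theta,0\}.$$

*Proof.* We have $\Lambda\sim\ell\log_2K$. Consider a stage of capacity $\kappa^+$ whose largest permitted size is $z$. It satisfies $\sum\lambda'_k/k\le\kappa^+(K)/z$. Its sizes up to $z/\kappa^+(K)$ therefore carry total density at most $1$, and it has at most $1+\log_2\kappa^+(K)$ other permitted sizes. Each stage thus holds at most $(1+o(1))\ell\log_2\ln K$, and $T$ stages hold at most $(\theta+o(1))\Lambda$.

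Conversely, the sizes above $K_*=\exp(\ln K/\ln\ln K)$ carry $(1-o(1))\Lambda$. Split them into groups of
$$j=\lfloor\log_2(\kappa^-(K_*)/\ell)\rfloor\sim\log_2\ln K$$
consecutive powers of two, with one possibly shorter group. A group with largest size $Z$ has $\sum\lambda_k/k\le\ell2^j/Z\le\kappa^-(Z)/Z$, so it fits in one stage. Hence $T$ stages can hold $(\min\{\theta,1\}-o(1))\Lambda$. ∎

For $\ell\le1/200$ and large $K$, AKKT colors these instances properly a.a.s. Indeed, for $k\ge8$ and $y=k(1-x)$, the $k$-th term in Theorem 1 is at most $\frac{16}3\ell y^3e^{-y/2}$. Along a geometric sequence of ratio $2$, the unimodal function $y^3e^{-y/2}$ sums to at most
$$\max_yy^3e^{-y/2}+\frac1{\ln2}\int_0^\infty y^2e^{-y/2}\,dy=216e^{-3}+\frac{16}{\ln2}<34.$$
Since $\frac{16}{3}\cdot\frac{34}{200}<1$, Theorem 1 applies. So the lower bound on rounds holds on instances that are easy for a sequential algorithm.

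## 6 Consequences and open questions

For local algorithms, the dependence on the whole profile observed in [1] cannot be avoided. By Corollary 10, two profiles with the same list of densities, and hence the same $\Lambda$, may need one round and $s$ rounds respectively. Both weightings of [1] appear in the answer. The weight $k2^{-k}$ measures the density to be removed, while the weight $2^{-k}$, which governs existence, measures how much of it fits in one stage.

Our results have two limits. The lower bounds concern local algorithms only. The algorithms leave a small positive residual density, so Theorem 8 does not say that proper colorings can be found at normalized density of order $\ln^2K$.

The capacities $\kappa^+$ and $\kappa^-$ differ by a factor of order $(\ln\ln Z)^2$. Proposition 9 suggests that the right condition for a stage is
$$\sum_k\frac{\lambda_k}{k}\ln\frac{eZ}{k}=O\Big(\frac{\ln Z}{Z}\Big),$$
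and we leave this open. We also do not know whether parallel algorithms with global communication need a growing number of stages on the instances of Corollary 11.

## A Proof of Lemma 4

We use two standard facts. First, if $X_1,\dots,X_N$ are independent, then mutual information satisfies
$$I(Y;X_1,\dots,X_N)\ge\sum_lI(Y;X_l).\tag{15}$$
This follows from the chain rule, since $I(Y;X_l\mid X_1,\dots,X_{l-1})=I(Y,X_1,\dots,X_{l-1};X_l)$.

Second, a Poisson process $\Pi$ of intensity $\nu$ satisfies the Mecke formula [16, Theorem 4.1]: for every measurable $\Phi\ge0$,
$$\mathbb E\sum_{b\in\Pi}\Phi(b,\Pi-b)=\int\mathbb E\,\Phi(b,\Pi)\,\nu(db).$$

For a branch $b$, let $b^t$ be obtained by truncating each of its trees at depth $t$. Let $q(\tau,b)$ be the average of $g(\tau+b)$ when $\tau^t$ and $b^t$ are kept and the rest is grown afresh. By additivity of relative entropy and symmetry among the vertices of an edge, the left side of Lemma 4 equals
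$$J=\int\mathbb E\,D\big(q(\tau,b)\,\|\,g_t(\tau+b)\big)\,\nu(db).$$
Sample $Y$ from $g(\tau)$. The right side of Lemma 4 is $I(Y;\tau^{t+1}\mid\tau^t)$.

**The case $t\ge1$.** Condition on $\tau^t$ and enumerate the branches $b_1,\dots,b_N$ at the root. They are known to depth $t-1$. Their extensions $b_1^t,\dots,b_N^t$ are conditionally independent and together determine $\tau^{t+1}$. By (15),
$$I(Y;\tau^{t+1}\mid\tau^t)\ge\mathbb E\sum_lD\big(q(\tau-b_l,b_l)\,\|\,g_t(\tau)\big).$$
By the Mecke formula, the right side is $J$.

**The case $t=0$.** Now $\tau^0$ is just the root label, and $g_0(\tau+b)=g_0(\tau)$. Write the process of truncated branches $b^0$ at the root as the union of $N$ independent, identically distributed Poisson processes $\Pi_1,\dots,\Pi_N$. Let $|\nu|$ be the total mass of $\nu$. Apply (15) and keep only the event that $\Pi_1$ has exactly one point:
$$I(Y;\tau^1\mid\tau^0)\ge N\,I(Y;\Pi_1\mid\tau^0)\ge e^{-|\nu|/N}\int\mathbb E\,D\big(\operatorname{Law}(Y\mid\tau^0,\Pi_1=\{b^0\})\,\|\,g_0(\tau)\big)\,\nu(db).$$
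The conditional law here is within total variation distance $|\nu|/N$ of $q(\tau,b)$. Letting $N\to\infty$, Fatou's lemma and the lower semicontinuity of relative entropy give $I(Y;\tau^1\mid\tau^0)\ge J$. ∎
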